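\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{assumption}{Assumption}
\def\R{\mathbb{R}}
\def\M{\mathcal{M}}
\def\B{\mathcal{B}}
\def\diag{\mathrm{diag}}
\def\dist{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Data-Independent Guarantees for Rank Minimization with Non-convex Penalties by the Iterative Shrinkage-Thresholding Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank minimization is often relaxed to a non-convex weighted nuclear norm and solved by the Iterative Shrinkage-Thresholding Algorithm (ISTA). For semi-algebraic losses, \citet{chen} proved that the iterates have finite length, which gives an $O(1/T)$ rate. The length and the constant in this rate depend on the instance in an unspecified way. We bound both independently of the data. For a quadratic loss on $m\times n$ matrices with $n\le m$, iterates of rank at most $r$ travel a distance of at most $2^{O(rm)}\rho/\sqrt{1-\mu L}$ inside any ball of radius $\rho$. This holds for all measurements, observations, non-descending weights, starting points and step sizes in $(0,\mu]$, where $\mu<1/L$. Similar bounds hold for all semi-algebraic losses and for the reweighted and alternating algorithms. We also construct matrix completion instances with a matching lower bound. For square matrices and $r\ge6$, the worst-case constant in the $O(1/T)$ rate is therefore $2^{\Theta(rn)}$ times the radius.
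\end{abstract}

\section{Introduction}
Many learning tasks, such as matrix completion and image denoising, look for a matrix of low rank that fits the data. Since the rank is hard to minimize, one usually solves
\begin{equation}\label{eq:problem}
\min_{X\in\R^{m\times n}}F(X)=f(X)+g(X),\qquad g(X)=\sum_{i=1}^n w_i\sigma_i(X),
\end{equation}
where $f$ is a smooth loss, $n\le m$, and $\sigma_1(X)\ge\dots\ge\sigma_n(X)$ are the singular values. Equal weights give the convex nuclear norm. Non-descending weights $0\le w_1\le\dots\le w_n$ shrink the leading singular values less, at the price of convexity. The truncated nuclear norm \citep{hu} is an example.

The main theorem of \citet{chen} states that, for a smooth, coercive, semi-algebraic loss and $w_1>0$, the iterates of ISTA satisfy $\sum_t\|X_{t+1}-X_t\|_F<\infty$ and converge to a critical point. The proof follows the Kurdyka-\L{}ojasiewicz (KL) framework of \citet{abs} and \citet{palm}, as do later analyses of reweighted methods \citep{wang}. It controls the iterates after they enter a KL neighborhood of their limit. The entry time and the KL constants depend on the instance. Thus the resulting $O(1/T)$ rate gives no iteration bound for a class of problems, even for matrix completion problems of one fixed size.

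Uniform length bounds are known in other settings. For convex objectives, gradient and proximal gradient sequences with suitable step sizes are self-contracted, so their length is at most their diameter times a function of the dimension \citep{gupta,bohm}. For smooth definable objectives with bounded gradient trajectories, \citet{josz} bounds the length of gradient descent uniformly over small step sizes and bounded sets of starting points, by a constant that depends on the objective. The closest result to ours is due to \citet{dk}. They bound the length of a \emph{continuous} gradient trajectory of a polynomial in a ball in terms of the radius, the degree and the dimension, and they obtain uniform bounds in definable families. These results do not cover ISTA for (\ref{eq:problem}), where time is discrete and the thresholding map can be discontinuous.

In this paper we determine the worst-case behavior of ISTA. Theorem~\ref{thm:main} replaces finite length by a bound that is independent of the data and the weights. Its exponent is governed by the degrees of freedom of the low-rank iterates, and it needs neither coercivity nor a lower bound on the step sizes. Theorems~\ref{thm:rew} and~\ref{thm:multi} extend the bound to reweighted penalties and to multiple matrices. Theorem~\ref{thm:lower} shows that the order $1/T$ and the order of the exponent are both optimal, already for square matrix completion.

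Several ingredients come from earlier work. Comparison with a \emph{talweg}, a curve that selects a point of least slope on each level set, is the method of \citet{dk}. \citet{bdlm} studied talwegs for non-smooth functions and used the fact that proximal point steps are projections onto sublevel sets. We combine an approximate form of this fact with a count of the oscillations of a low-rank talweg. Our lower bound uses a Chebyshev recursion, as does Nesterov's Chebyshev--Rosenbrock function \citep{jarre}. We pack this recursion into a matrix by scaling with quadratic exponents, a device from the degeneration of matrix multiplication by \citet{strassen}.

\section{Preliminaries -- Uniform Guarantee for Non-descending Weights}\label{sec:main}
We first recall the tools and state the assumption. Three lemmas then lead to Theorem~\ref{thm:main}. Throughout, $\|\cdot\|$ is the Frobenius or Euclidean norm, $\partial$ is the limiting subdifferential, and $\M_r$ is the set of matrices of rank at most $r$, where $1\le r\le n$. Balls are closed.

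\begin{definition}[Format]
A set has \emph{format} $(s,d)$, with $s\ge1$ and $d\ge2$, if it is defined by a Boolean combination of sign conditions on at most $s$ real polynomials of degree at most $d$. A function has format $(s,d)$ if its graph does.
\end{definition}

Every semi-algebraic function has a format, and the format ignores the size of the coefficients. We use two special cases of effective quantifier elimination.

\begin{proposition}[{\citealp[Theorem 14.16]{bpr}}]\label{prop:qe}
(i) For $k\le5$ and $N\ge1$, the projection to $\R^k$ of a subset of $\R^{k+N}$ of format $(s,d)$ has format $(\kappa,\kappa)$ with $\kappa=(sd)^{O(N)}$.

(ii) A set defined from sets of format $(\kappa,\kappa)$ by a fixed first-order formula, with a fixed number of real variables, has format $(\kappa^{O(1)},\kappa^{O(1)})$.
\end{proposition}

\begin{assumption}\label{ass}
The loss $f$ is differentiable, has format $(s,d)$, and has an $L$-Lipschitz gradient. The weights satisfy $0\le w_1\le\dots\le w_n$. The step sizes satisfy $0<\mu_t\le\mu$, and $\gamma:=1-\mu L>0$.
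\end{assumption}

Our bounds are stated in terms of
\begin{equation}\label{eq:K}
K=\begin{cases}2^{\,crm}&\text{if $f$ is quadratic},\\ (sdm)^{crm}&\text{in general},\end{cases}
\end{equation}
where $c$ is an absolute constant that may increase from one statement to the next.

\begin{algorithm}[t]
\caption{ISTA with variable step sizes}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input}: starting point $X_0$, weights $w_i$, step sizes $\mu_t$.
\FOR{$t=0,1,\ldots$}
\STATE Take any singular value decomposition (SVD) $X_t-\mu_t\nabla f(X_t)=U\diag(\sigma_i)V^\top$.
\STATE $X_{t+1}=U\diag\big((\sigma_i-\mu_tw_i)_+\big)V^\top$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

For non-descending weights, the update in Algorithm~\ref{alg} is a global minimizer of
\begin{equation}\label{eq:model}
X\mapsto\ip{\nabla f(X_t)}{X-X_t}+\frac1{2\mu_t}\|X-X_t\|^2+g(X),
\end{equation}
see \citet{cdc}. Write $a_t=\|X_{t+1}-X_t\|$. The length bound uses only one property of the algorithm: each step is nearly a shortest way to reach its objective value.

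\begin{definition}[$Q$-descent]
Let $Q\ge1$. A sequence is a \emph{$Q$-descent sequence} for $F$ if, for every $t$, we have $F(X_{t+1})\le F(X_t)$ and
\begin{equation}\label{eq:Q}
a_t\le Q\|Y-X_t\|\quad\text{whenever}\quad F(Y)\le F(X_{t+1}).
\end{equation}
\end{definition}

\begin{lemma}\label{lem:Q}
Under Assumption~\ref{ass}, Algorithm~\ref{alg} generates a $Q$-descent sequence with $Q=\sqrt{2/\gamma}$. Moreover,
\begin{equation}\label{eq:basic}
F(X_t)-F(X_{t+1})\ge\frac{\gamma a_t^2}{2\mu_t},\qquad \dist(0,\partial F(X_{t+1}))\le\frac{2a_t}{\mu_t}.
\end{equation}
\end{lemma}
\begin{proof}
Up to a constant, (\ref{eq:model}) equals $F+D_t$, where
\[
D_t(X)=\frac{\|X-X_t\|^2}{2\mu_t}-\big(f(X)-f(X_t)-\ip{\nabla f(X_t)}{X-X_t}\big).
\]
Smoothness gives $\gamma\|X-X_t\|^2\le2\mu_tD_t(X)\le2\|X-X_t\|^2$. Comparing $X_{t+1}$ with $X_t$ proves the decrease. If $F(Y)\le F(X_{t+1})$, then $D_t(X_{t+1})\le D_t(Y)$, which proves (\ref{eq:Q}). Finally, Fermat's rule shows that $\nabla f(X_{t+1})-\nabla f(X_t)+(X_t-X_{t+1})/\mu_t\in\partial F(X_{t+1})$.
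\end{proof}

Next we measure the slope of $F$ along $\M_r$. Let $U\in\R^{m\times j}$ and $V\in\R^{n\times j}$ have orthonormal columns $u_i,v_i$, and let $x\in\R^j$. To the triple $(U,x,V)$ we attach
\begin{equation}\label{eq:triple}
\begin{gathered}
X=U\diag(x)V^\top,\qquad E=\nabla f(X)+U\diag(w_1,\dots,w_j)V^\top,\\
\phi=f(X)+\sum_{i\le j}w_ix_i,\qquad h=\|\Pi(E)\|,
\end{gathered}
\end{equation}
where $\Pi(E)=E-(I-UU^\top)E(I-VV^\top)$ is an orthogonal projection. A triple is a \emph{thin SVD} if $x_1\ge\dots\ge x_j>0$, and then $\phi=F(X)$. For $j=0$ we have $X=0$ and $h=0$.

\begin{lemma}\label{lem:curve}
If $(U,x,V)$ is a thin SVD with $h>0$, then there is a curve $Y(\tau)\in\M_j$ such that, as $\tau\downarrow0$,
\[
\|Y(\tau)-X\|=\tau+o(\tau),\qquad F(Y(\tau))\le F(X)-\tau h+o(\tau).
\]
\end{lemma}
\begin{proof}
Put $H=-\Pi(E)/h$ and $Y(\tau)=\sum_{i\le j}y_iz_i^\top$, where
\[
y_i=x_iu_i+\tau Hv_i,\qquad z_i=v_i+\tau x_i^{-1}(I-VV^\top)H^\top u_i.
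\]
Then $Y(0)=X$ and $Y'(0)=\Pi(H)=H$. The Eckart--Young--Mirsky theorem for the nuclear norm gives $\sum_{i\ge k}\sigma_i(Y)\le\sum_{i=k}^j\|y_i\|\|z_i\|$. Multiply by $w_k-w_{k-1}\ge0$, with $w_0=0$, and sum over $k$ to get
\[
g(Y(\tau))\le\sum_{i\le j}w_i\|y_i\|\|z_i\|=g(X)+\tau\sum_{i\le j}w_iu_i^\top Hv_i+o(\tau).
\]
Hence $F(Y(\tau))\le F(X)+\tau\ip EH+o(\tau)$, and $\ip EH=-h$.
\end{proof}

Fix a ball $\B$ of radius $\rho$, and let $\B'$ be the concentric ball of radius $3\rho$. Let $\Sigma_j$ be the compact set of all triples with $j$ columns and $X\in\B'$. The least slope at level $\lambda$ is
\[
\omega(\lambda)=\min\{h:\ (U,x,V)\in\Sigma_0\cup\dots\cup\Sigma_r,\ \phi=\lambda\},\qquad\min\emptyset=+\infty.
\]
The next lemma takes the place of the KL inequality.

\begin{lemma}\label{lem:talweg}
The function $\omega$ is lower semi-continuous, has at most $K$ zeros, and satisfies $\int_\R d\lambda/\omega(\lambda)\le K\rho$.
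\end{lemma}

\begin{proposition}\label{prop:length}
Every $Q$-descent sequence for $F$ that lies in $\M_r$ satisfies
\[
\sum_{t:\ X_t,X_{t+1}\in\B}a_t\le QK\rho.
\]
It is enough that (\ref{eq:Q}) hold for the indices in this sum and for $Y\in\B'$.
\end{proposition}

\begin{thm}\label{thm:main}
Suppose that Assumption~\ref{ass} holds and that the iterates of Algorithm~\ref{alg} lie in $\M_r$, which is automatic for $r=n$. Let $K$ be given by (\ref{eq:K}).
\begin{itemize}
\item[(i)] For every ball $\B$ of radius $\rho$,
\[
\sum_{t:\ X_t,X_{t+1}\in\B}\|X_{t+1}-X_t\|\le\frac{K\rho}{\sqrt{1-\mu L}}.
\]
\item[(ii)] If $X_0,\dots,X_T$ lie in a ball of radius $\rho$, then
\[
\min_{t<T}\|X_{t+1}-X_t\|\le\frac{K\rho}{\sqrt\gamma\,T},\qquad
\min_{1\le t\le T}\dist(0,\partial F(X_t))\le\frac{2K\rho}{\sqrt\gamma\,\sum_{t<T}\mu_t}.
\]
\item[(iii)] Either $\|X_t\|\to\infty$, or the sequence has finite length and converges. In the second case, the limit is a critical point of $F$ if $\sum_t\mu_t=\infty$.
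\item[(iv)] If $w_1>0$ and $f$ is bounded below, then all iterates lie in the ball about $0$ of radius $\rho=(F(X_0)-\inf f)/w_1$.
\end{itemize}
\end{thm}
The last three statements are proved in Appendix~\ref{app:upper}.

\medskip\noindent\textbf{Remark}: (i) Under the hypotheses of \citet[Theorem 1]{chen}, parts (iii) and (iv) with $r=n$ recover that theorem. Parts (i) and (ii) add bounds that are valid from the first iteration and involve no KL exponent, KL constant, condition number or singular value gap.

(ii) For $f(X)=\frac12\|\mathcal A(X)-y\|^2$, $X_0=0$, $w_1>0$ and $\mu L\le1/2$, we get
\[
\sum_{t\ge0}\|X_{t+1}-X_t\|\le2^{O(rm)}\|y\|^2/w_1
\]
for every linear map $\mathcal A$ and every $y$.

(iii) The weights can enforce a small $r$. If $X_t\in\M_r$, then $\sigma_{r+1}(X_t-\mu_t\nabla f(X_t))\le\mu_t\|\nabla f(X_t)\|$. Hence
\begin{equation}\label{eq:rank}
X_t\in\M_r\ \text{ and }\ \|\nabla f(X_t)\|\le w_{r+1}\quad\Longrightarrow\quad X_{t+1}\in\M_r.
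\end{equation}

\section{Extending the Guarantee to the Reweighted Regularizer}\label{sec:rew}
The reweighted algorithm of \citet{zhong}, also analyzed by \citet{chen}, addresses the penalty $g(X)=\sum_i\psi(\sigma_i(X))$ with $\psi(x)=(x+\varepsilon)^p$. Here $\varepsilon>0$ and $p=p_1/p_2\in(0,1)$ for positive integers $p_1,p_2$. Step $t$ is that of Algorithm~\ref{alg} with the non-descending weights $\psi'(\sigma_i(X_t))$. Put $L_\psi=p(1-p)\varepsilon^{p-2}$.

\begin{thm}\label{thm:rew}
Let $f$ and the step sizes satisfy Assumption~\ref{ass}, and let the iterates of the reweighted algorithm lie in $\M_r$. For every ball $\B$ of radius $\rho$,
\[
\sum_{t:\ X_t,X_{t+1}\in\B}\|X_{t+1}-X_t\|\le p_2^{\,crm}K\rho\,\sqrt{(2+\mu L_\psi)/\gamma}.
\]
\end{thm}
\begin{proof}
The point $X_{t+1}$ now minimizes $F+D_t+D_t'$, where
\[
D_t'(X)=\sum_i\Big[\psi(\sigma_i(X_t))+\psi'(\sigma_i(X_t))\big(\sigma_i(X)-\sigma_i(X_t)\big)-\psi(\sigma_i(X))\Big].
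\]
Since $-L_\psi\le\psi''\le0$ and $\|\sigma(X)-\sigma(X_t)\|\le\|X-X_t\|$, we have
\begin{equation}\label{eq:Dprime}
0\le D_t'(X)\le\tfrac12L_\psi\|X-X_t\|^2.
\end{equation}
The proof of Lemma~\ref{lem:Q} therefore gives $Q^2=(2+\mu L_\psi)/\gamma$.

It remains to check the two lemmas behind Proposition~\ref{prop:length}. In (\ref{eq:triple}), require $x\ge0$ and take $w_i=\psi'(x_i)$ and $\phi=f(X)+\sum_{i\le j}\psi(x_i)+(n-j)\psi(0)$. At a thin SVD, concavity gives $g(Y)-g(X)\le\sum_{i\le j}w_i(\sigma_i(Y)-x_i)$ for $Y\in\M_j$, so Lemma~\ref{lem:curve} holds. In the proof of Lemma~\ref{lem:talweg}, the identity (\ref{eq:chain}) is unchanged. The new quantities are described with $3j$ extra variables $\alpha_i,\beta_i,w_i$ by
\[
x_i=\alpha_i^2,\qquad\beta_i^{2p_2}=x_i+\varepsilon,\qquad w_i(x_i+\varepsilon)=p\beta_i^{2p_1},
\]
and then $\psi(x_i)=\beta_i^{2p_1}$. A sum of squares merges these equations into one of degree $O(p_2)$. This multiplies the bound of Lemma~\ref{lem:talweg} by $p_2^{O(rm)}$, after increasing $c$.
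\end{proof}

\section{Extending the Guarantee to Multiple Matrices}
Let $Z=(X^1,\dots,X^b)$ with $X^l\in\R^{m_l\times n_l}$, and let $F(Z)=f(Z)+g(Z)$ with $g(Z)=\sum_lg^l(X^l)$. Each $g^l$ is a weighted penalty as in (\ref{eq:problem}) or the penalty of Section~\ref{sec:rew}. If no block is reweighted, put $L_\psi=0$ and $p_2=1$. In sweep $t$, the alternating algorithm updates the blocks in order with step size $\mu_t\in(0,\mu]$, each time using the current partial gradient.

\begin{thm}\label{thm:multi}
Let $f$ be $C^1$ of format $(s,d)$. Suppose that each partial gradient is $L$-Lipschitz in its own block and that $\gamma=1-\mu L>0$. Let $\B$ be a ball of radius $\rho$, and let $\nabla f$ be $M$-Lipschitz on $\B'$. Suppose that block $l$ always has rank at most $r_l\ge1$, and put $N=\sum_lr_l(m_l+n_l)$. Then
\[
\sum_{t:\ Z_t,Z_{t+1}\in\B}\|Z_{t+1}-Z_t\|\le Q\,(sdp_2N)^{cN}\rho,\qquad
Q=\frac{2\mu M\sqrt b}{\gamma}+\sqrt{\frac{1+\mu M+\mu L_\psi}{\gamma}}.
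\]
\end{thm}
\begin{proof}
Let $G$ collect the $b$ partial gradients used in sweep $t$. Put $a=\|Z_{t+1}-Z_t\|$ and $\delta=\|Y-Z_t\|$. Summing the blockwise smoothness and optimality inequalities, and using (\ref{eq:Dprime}), gives for every $Y$
\[
F(Z_{t+1})+\frac{\gamma a^2}{2\mu_t}\le f(Z_t)+\ip G{Y-Z_t}+g(Y)+\frac{1+\mu L_\psi}{2\mu_t}\delta^2.
\]
Taking $Y=Z_t$ shows that $F$ does not increase. Now let $Z_t,Z_{t+1}\in\B$ and $Y\in\B'$. The intermediate points of the sweep are within $a$ of $Z_t$, so they lie in $\B'$ and $\|G-\nabla f(Z_t)\|\le M\sqrt b\,a$. Thus
\[
f(Z_t)+\ip G{Y-Z_t}\le f(Y)+\tfrac12M\delta^2+M\sqrt b\,a\delta.
\]
If $F(Y)\le F(Z_{t+1})$, it follows that $\gamma a^2\le(1+\mu M+\mu L_\psi)\delta^2+2\mu M\sqrt b\,a\delta$, and so $a\le Q\delta$.

Use one triple per block in (\ref{eq:triple}), with $\Pi$ acting blockwise. The curve of Lemma~\ref{lem:curve} and the identity (\ref{eq:chain}) are obtained block by block. The proof of Lemma~\ref{lem:talweg} now involves $O(N)$ variables, $O(sN)$ polynomials of degree $O(dp_2)$, at most $2^N$ rank patterns and at most $N^2$ matrix entries. Hence Proposition~\ref{prop:length} holds with $(sdp_2N)^{cN}$ in place of $K$.
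\end{proof}

\section{Computational Difficulties in the Worst Case}
The constant $K$ is large, but it cannot be avoided. Consider matrix completion, where $f(X)=\frac12\sum_{(i,j)\in\Omega}(X_{ij}-Y_{ij})^2$ and $L=1$.

\begin{thm}\label{thm:lower}
Let $n\ge24$ and $6\le r\le n$. For every sufficiently large $T$, there are an $n\times n$ matrix completion instance with $|Y_{ij}|\le2$, positive non-descending weights and a starting point with the following property. All iterates of Algorithm~\ref{alg} with $\mu_t=1/2$ have rank at most $r$ and norm at most $10n^2$, and
\[
\min_{t<T}\|X_{t+1}-X_t\|\ge\frac{2^{rn/192}}{640\,n^3\,T}.
\]
\end{thm}

The proof is in Appendix~\ref{app:lower}. Consider all runs of this algorithm on $n\times n$ matrix completion that stay in $\M_r$ and in a ball, and let $\rho$ be the radius of the ball. For large $T$, Theorems~\ref{thm:main} and~\ref{thm:lower} give
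\[
\frac{2^{rn/192}}{6400\,n^5}\ \le\ \sup\frac{T\min_{t<T}a_t}{\rho}\ \le\ \sup\frac{\sum_ta_t}{\rho}\ \le\ 2^{crn}.
\]
Both suprema are thus $2^{\Theta(rn)}$ as $n\to\infty$, uniformly in $6\le r\le n$. With no restriction on the rank they are $2^{\Theta(n^2)}$.

For a convex penalty, convexity of the loss is enough to bound the length. This fails for (\ref{eq:problem}), so the semi-algebraic assumption cannot be traded for convexity.

\begin{proposition}\label{prop:smooth}
Let $m=n\ge3$, $w_1<w_2$ and $\mu_t=\mu<1/2$. There is a strongly convex $C^\infty$ loss with $L=2$ for which Algorithm~\ref{alg} has a bounded run that does not converge.
\end{proposition}

The proof, in Appendix~\ref{app:smooth}, is in the spirit of the smooth non-convex examples for gradient methods in \citet{ama}.

\section{Conclusion}
We have bounded the length of ISTA by a radius times a constant that does not depend on the data or the weights. This makes the $O(1/T)$ rate for the best iterate a worst-case guarantee, and for square matrix completion its constant is $2^{\Theta(rn)}$. We have not optimized the constants in the exponent or the dependence on $\gamma$ and $\varepsilon$. The upper and lower bounds do not match when $m\gg n$, and the exponent has an extra logarithmic factor for non-quadratic losses. Our hard instances use a specially chosen starting point, and we do not know whether $X_0=0$ admits a better bound.

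\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{app:upper}
We use two standard facts \citep{vdd}. A semi-algebraic family of non-empty sets has a semi-algebraic selection. A semi-algebraic map of one variable is $C^1$ outside a finite set.

\begin{proof}[Proof of Lemma~\ref{lem:talweg}]
Define $\omega_j$ like $\omega$, using $\Sigma_j$ alone. Its sublevel sets are compact, so $\omega=\min_j\omega_j$ is lower semi-continuous. The set $\Sigma_0$ has at most one point, so it contributes at most one zero and nothing to the integral. Since $1/\omega\le\sum_j1/\omega_j$, it suffices to prove the two bounds for $\omega_j$ with $1\le j\le r$ fixed.

\emph{Step 1: a curve of least slope.} Along any $C^1$ curve in $\Sigma_j$, the matrices $U^\top U'$ and $V^\top V'$ are skew-symmetric. Hence $u_i^\top X'v_i=x_i'$. The product rule also gives $\Pi(X')=X'$. Therefore
\begin{equation}\label{eq:chain}
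\phi'=\ip{\nabla f(X)}{X'}+\sum_{i\le j}w_ix_i'=\ip{\Pi(E)}{X'}\le h\|X'\|.
\end{equation}
For $\lambda\in\phi(\Sigma_j)$, let $\Theta_\lambda$ be the non-empty compact set of matrices $X$ given by triples in $\Sigma_j$ with $\phi=\lambda$ and $h=\omega_j(\lambda)$. Its support function is Lipschitz, hence differentiable at almost every $\Lambda\in\R^{m\times n}$. At such a point, $\ip\Lambda\cdot$ has a unique maximizer on $\Theta_\lambda$. The pairs $(\lambda,\Lambda)$ for which uniqueness fails form a semi-algebraic set. By Fubini's theorem we can fix $\Lambda$ so that uniqueness fails only on a null set of levels. This set is semi-algebraic, hence finite.

Select semi-algebraically, for each $\lambda\in\phi(\Sigma_j)$, a triple with $\phi=\lambda$ and $h=\omega_j(\lambda)$ whose matrix $X(\lambda)$ maximizes $\ip\Lambda\cdot$ on $\Theta_\lambda$. Call a level \emph{regular} if, throughout a neighborhood of it, the selection is defined and $C^1$ and the maximizer is unique. All but finitely many levels in $\phi(\Sigma_j)$ are regular. At regular levels, (\ref{eq:chain}) gives $1\le\omega_j(\lambda)\|X'(\lambda)\|$. So $\omega_j$ has finitely many zeros, and
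\begin{equation}\label{eq:variation}
\int_\R\frac{d\lambda}{\omega_j(\lambda)}\le\sum_{k,l}\int_{\phi(\Sigma_j)}|X_{kl}'(\lambda)|\,d\lambda.
\end{equation}

\emph{Step 2: projection to four dimensions.} Fix an entry $(k,l)$. Let $S\subset\R^4$ be the image of $\Sigma_j$ under the map $(\phi,h,\ip\Lambda X,X_{kl})$. We claim that $S$ has format $(K,K)$.

The set $\Sigma_j$ has $O(rm)$ coordinates. It is defined by the equation $\|U^\top U-I\|^2+\|V^\top V-I\|^2=0$ and one inequality of degree six. If $f$ is quadratic, then $\phi$ and $h^2$ are polynomials of bounded degree in these coordinates. The claim then follows from Proposition~\ref{prop:qe}(i).

In general, $\Pi(\nabla f(X))$ is a polynomial of bounded degree in $U$, $V$ and the $j(m+n)$ entries of $U^\top\nabla f(X)$ and $\nabla f(X)V$. These entries are derivatives of $f$ in the directions $H=u_ie^\top$ or $H=ev_i^\top$, with $e$ a standard basis vector. For $0<\tau\le1$, replace each by the difference quotient $z_H$ defined by
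\[
f(X)=z_0,\qquad f(X+\tau H)=z_0+\tau z_H,
\]
and let $h_\tau$ be the resulting value of $h$. Consider
\[
\widetilde S=\big\{(\tau,\phi,h_\tau,\ip\Lambda X,X_{kl}):\ 0<\tau\le1,\ (U,x,V)\in\Sigma_j\big\}.
\]
After substituting $X=U\diag(x)V^\top$, this is the projection of a set with $O(rm)$ coordinates defined by $O(srm)$ polynomials of degree $O(d)$. So it has format $(K,K)$. As $f$ is $C^1$, we have $h_\tau\to h$ uniformly on the compact set $\Sigma_j$. Hence $S$ is the section at $\tau=0$ of the closure of $\widetilde S$. Proposition~\ref{prop:qe}(ii) proves the claim.

\emph{Step 3: counting.} Let $\Gamma$ be the set of pairs $(\lambda,\xi)$ for which there is $(\lambda,h,z,\xi)\in S$ such that every $(\lambda,\tilde h,\tilde z,\tilde\xi)\in S$ satisfies
\[
h<\tilde h\quad\text{or}\quad(h=\tilde h\ \text{and}\ z\ge\tilde z).
\]
Over the regular levels, $\Gamma$ is the graph of $X_{kl}(\cdot)$. A subset of $\R$ of format $(\kappa,\kappa)$ has at most $2\kappa^2+1$ components. By Proposition~\ref{prop:qe}(ii), each section $\{\lambda:(\lambda,\xi)\in\Gamma\}$ therefore has at most $K^{O(1)}$ components, and so does the zero set of $\omega_j$. The zero set is finite, so it has at most $K^{O(1)}$ points.

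A regular level with $X_{kl}(\lambda)=\xi$ and $X_{kl}'(\lambda)\ne0$ is an isolated point of the section at $\xi$. So there are at most $K^{O(1)}$ such levels for each $\xi$. The values of $X_{kl}$ lie in an interval of length $6\rho$. The change of variables formula gives $\int|X_{kl}'|\le6\rho K^{O(1)}$. Insert this in (\ref{eq:variation}) and increase $c$ to absorb the sums over $j,k,l$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Consider only indices with $X_t,X_{t+1}\in\B$ and $a_t>0$, so that $a_t\le2\rho$. Taking $Y=X_t$ in (\ref{eq:Q}) shows that the intervals $I_t=[F(X_{t+1}),F(X_t)]$ have positive length. Their interiors are disjoint, so each real number lies in at most two of them. The indices for which $I_t$ contains a zero of $\omega$ therefore contribute at most $4K\rho$. For every other index we claim that
\begin{equation}\label{eq:step}
a_t\le Q\int_{I_t}\frac{d\lambda}{\omega(\lambda)}.
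\end{equation}
Together with Lemma~\ref{lem:talweg}, this bounds the sum by $5QK\rho$, as required.

We prove (\ref{eq:step}) by the usual variational argument for error bounds; see, for example, \citet{dil}. On $I_t$ the function $1/\omega$ is bounded and upper semi-continuous. So there are continuous functions $\theta>1/\omega$ on $I_t$ with $\Delta:=\int_{I_t}\theta$ arbitrarily close to $\int_{I_t}1/\omega$. It suffices to show $a_t\le Q\Delta$, and we may assume $\Delta<2\rho$.

Put $\Phi(\lambda)=\int_{F(X_{t+1})}^\lambda\theta$ on $I_t$, and $\Phi=0$ to the left of $I_t$. Let $Y$ minimize
\[
\Phi(F(Y))+\|Y-X_t\|\quad\text{over the closed set}\quad\{Y\in\M_r:F(Y)\le F(X_t)\}.
\]
Comparison with $X_t$ gives $\|Y-X_t\|\le\Delta$, so $Y\in\B'$. Suppose that $F(Y)>F(X_{t+1})$. A thin SVD of $Y$ then has $h\ge\omega(F(Y))>1/\theta(F(Y))$. The curve of Lemma~\ref{lem:curve} is feasible for small $\tau$, and it changes the minimized function by at most $\tau\big(1-h\theta(F(Y))\big)+o(\tau)<0$. This is a contradiction. Thus $F(Y)\le F(X_{t+1})$, and (\ref{eq:Q}) gives $a_t\le Q\Delta$.
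\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (i) follows from Lemma~\ref{lem:Q} and Proposition~\ref{prop:length}. Part (ii) follows from (i) and (\ref{eq:basic}).

For (iii), suppose that there is a cluster point $X_*$. Then $F(X_t)$ decreases to $F(X_*)$, so $a_t\to0$ by (\ref{eq:basic}). Suppose that $\|X_t-X_*\|>1$ infinitely often. Then the sequence passes infinitely often from distance below $1/2$ to distance above $1$ while staying in the ball of radius $2$ about $X_*$. This contradicts (i). So a tail of the sequence lies in that ball, has finite length, and converges to $X_*$. If $\sum_t\mu_t=\infty$, then $\liminf_ta_t/\mu_t=0$. Since $F$ is continuous, the graph of $\partial F$ is closed, and (\ref{eq:basic}) gives $0\in\partial F(X_*)$.

Part (iv) follows from $w_1\|X_t\|\le g(X_t)\le F(X_0)-\inf f$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
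We first choose observations whose low-rank completions contain an exponentially long curve. One more observation then drives ISTA slowly along it. Put
\[
p=\lfloor n/5\rfloor,\qquad q=\max\{1,\lfloor r/16\rfloor\},\qquad J=pq,\qquad r_0=5q+1.
\]
Then $r_0\le r$, $q\le n/16$ and $J\ge\max\{4,rn/192\}$. Matrices of rank $r_0$ with an invertible leading $r_0\times r_0$ block $P$ have the form
\[
X=\begin{pmatrix}P&B\\C&CP^{-1}B\end{pmatrix}.
\]
We observe $P=I$. Below we prescribe the rows of $C$ and the columns of $B$ in terms of unknowns, each of which occupies exactly one entry. Every entry of $B$ and $C$ that contains no unknown is observed. Observing an entry of the lower right block then prescribes the inner product of a row of $C$ with a column of $B$.

\emph{Step 1: squaring gates.} Write $\R^{r_0}$ as an orthogonal sum of $q$ \emph{layers} $\R^5$, indexed by $0\le k<q$, and a line spanned by a standard basis vector $e$. Denote the standard basis of a layer by $o,\alpha_0,\alpha_1,\beta_0,\beta_1$, with subscripts read modulo $2$. Define
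\begin{align*}
N_{ik}&=o+y_{ik}\alpha_i+\alpha_{i+1}+z_{ik}\beta_i&&(0\le i\le p),\\
R_{ik}&=x_{ik}o-\alpha_i-\beta_{i-1},\qquad R_{ik}'=x_{ik}'\alpha_i-\beta_0-\beta_1&&(1\le i\le p),
\end{align*}
where $y_{0k}=0$ and the other $x,x',y,z$ are unknowns. For $1\le i\le p$, the four equations
\begin{equation}\label{eq:gate}
\ip{R_{ik}}{N_{i-1,k}}=-1,\quad\ip{R_{ik}'}{N_{i-1,k}}=0,\quad\ip{R_{ik}}{N_{ik}}=0,\quad\ip{R_{ik}'}{N_{ik}}=2
\end{equation}
say that $x_{ik}=z_{i-1,k}$, $x_{ik}'=z_{i-1,k}$, $y_{ik}=x_{ik}$ and $z_{ik}=x_{ik}'y_{ik}-2$. They therefore give $z_{ik}=z_{i-1,k}^2-2$.

\emph{Step 2: packing the gates.} Let $0<\tau<1$. For $1\le i\le p$, the matrix $C$ has two rows whose components in layer $l$ are
\[
\tau^{(4l+4i)^2}R_{il}\qquad\text{and}\qquad\tau^{(4l+4i)^2}R_{il}'.
\]
For $0\le j\le p+2q-2$, the matrix $B$ has a column $B_j$ whose component in layer $l$ is $\tau^{(4l-4j-2)^2}N_{j-2l,l}$, or zero if $j-2l\notin[0,p]$. These rows and columns have no $e$-component. In the inner product of a row of index $i$ with $B_j$, layer $l$ carries the exponent
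\[
(4l+4i)^2+(4l-4j-2)^2=2\big(4l-2(j-i)-1\big)^2+2(2i+2j+1)^2.
\]
For $j=i+2k-1$ and for $j=i+2k$, this has its unique integer minimum at $l=k$. For each $(i,k)$ we observe the four corresponding entries of $X$, with the values in (\ref{eq:gate}) multiplied by this minimal power of $\tau$. Different pairs $(i,k)$ use different entries. After division by the minimal power, the equations are polynomial in $\tau$ and reduce to (\ref{eq:gate}) at $\tau=0$.

\emph{Step 3: joining the layers.} Let $\bar o$ have the component $o$ in every layer and no $e$-component, so that $\|\bar o\|^2=q$. Add to $B$ the columns $S_k=\bar o+u_ke$ for $0\le k\le q$, with unknowns $u_k$. For each $k<q$, add to $C$ the two rows
\[
(\xi_ko-\beta_0-\beta_1)-e\qquad\text{and}\qquad(\xi_k'o-\beta_0-\beta_1)-e,
\]
where the bracketed vectors lie in layer $k$ and $\xi_k,\xi_k'$ are unknowns. Observe the value $0$ for the first row against $S_k$ and $B_{2k}$, and for the second row against $B_{p+2k}$ and $S_{k+1}$. After division by powers of $\tau$, these equations read
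\[
u_k=\xi_k=z_{0k},\qquad z_{pk}=\xi_k'=u_{k+1}.
\]
Reserve one more row of $C$, the \emph{driving row}, and keep it zero for now. The matrix $X$ has $7q+2p+2\le n$ rows and $8q+p+1\le n$ columns. Pad $C$ and $B$ with observed zeros to make it $n\times n$.

\emph{Step 4: the curve.} Treat $u=u_0$ as a parameter. At $\tau=0$, the normalized equations determine the other unknowns one at a time, with a triangular Jacobian whose diagonal entries are $\pm1$. For $u=2\cos\vartheta$, each unknown equals $2\cos(2^i\vartheta)$ for some $i\le J$, and $u_q=2\cos(2^J\vartheta)$. For $|u|\le3/2$, their derivatives in $u$ are at most $2^J/|\sin\vartheta|\le1.6\cdot2^J$ in absolute value.

By the implicit function theorem, this solution persists on $[-2,2]$ for small $\tau$, and it depends continuously on $\tau$ in the $C^1$ norm. Fix $\tau>0$ so that the Jacobian stays invertible and, for $|u|\le3/2$, every unknown moves by at most $1/2$ and has derivative at most $2^{J+1}$ in absolute value. We obtain a curve $X(u)=\binom IC(I\ \ B)$, whose factors have entries bounded by $3$. Hence
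\begin{equation}\label{eq:size}
\|X(u)\|\le9n^2,\qquad\|X'(u)\|\le12n^22^J\qquad(|u|\le3/2).
\end{equation}

Let $\zeta$ be the vector of residuals of all observations outside the driving row. The Jacobian is invertible, and $u$ is an entry of $X$. So $\zeta$, $u$ and the driving row of $C$ form smooth coordinates on a neighborhood in $\M_{r_0}$ of the compact curve $\{X(u):|u|\le3/2\}$. From now on, constants in $O(\cdot)$ may depend on this fixed chart, but not on the small parameter $\delta>0$.

\emph{Step 5: the driving force.} Observe the driving row of $C$ with value $\delta e$, and call its residual $\eta$. Also observe the entry of $X$ in the driving row and in the column of $S_0$, with value $0$. In the coordinates $(\zeta,\eta,u)$,
\[
2f=\|\zeta\|^2+\|\eta\|^2+\ell^2,\qquad\ell=\ip{\delta e+\eta}{v},
\]
where $v=v(\zeta,u)$ is $P^{-1}$ times the column of $B$ in position $S_0$. Thus $v(0,u)=\bar o+ue$. Put $\chi(u)=u^2/(1+q+u^2)$. The Cauchy--Schwarz inequality gives
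\begin{equation}\label{eq:barrier}
\|\eta\|^2+\ell^2\ge\frac{(\ell-\ip\eta v)^2}{1+\|v\|^2}=\delta^2\big(\chi(u)+O(\|\zeta\|)\big),
\end{equation}
with equality for $\eta=-\delta\ip evv/(1+\|v\|^2)$. Let $X_0$ have this value of $\eta$, with $\zeta=0$ and $u=\sqrt2$. Take $w_i=\delta^3$ for $i\le r_0$ and $w_i=1$ otherwise. Then
\[
2F(X_0)=\delta^2\chi(\sqrt2)+O(\delta^3)\le\delta^2.
\]
By (\ref{eq:basic}) with $\mu_t=\gamma=1/2$,
\begin{equation}\label{eq:energy}
\sum_{t\ge0}a_t^2\le\delta^2,\qquad\|\nabla f(X_t)\|^2=2f(X_t)\le\delta^2.
\end{equation}
By (\ref{eq:rank}), all iterates lie in $\M_{r_0}$.

We claim that every $X_t$ lies in the chart and has $|u(X_t)|\le3/2$. If this holds for $X_t$, then (\ref{eq:energy}) puts $X_t$, and hence $X_{t+1}$, within $O(\delta)$ of the compact curve. So $X_{t+1}$ lies in the chart. Now (\ref{eq:barrier}) and $f(X_{t+1})\le F(X_0)$ give $\chi(u(X_{t+1}))\le\chi(\sqrt2)+O(\delta)$. Since $\chi$ increases strictly with $|u|$, the claim follows for small $\delta$. In particular, $\|X_t\|\le10n^2$.

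\emph{Step 6: no step is too short.} Suppose that $u=u(X_{t+1})\in[1/2,3/2]$. Let $h$ be given by (\ref{eq:triple}) for the thin SVD of $X_{t+1}$ computed by the algorithm. The thresholding formula gives
\[
h=\big\|\Pi\big(\nabla f(X_{t+1})-\nabla f(X_t)-2(X_{t+1}-X_t)\big)\big\|\le2a_t,
\]
because $\nabla^2f$ is a coordinate projection. Every vector $H$ tangent to $\M_{r_0}$ at $X_{t+1}$ satisfies $\Pi(H)=H$, so
\begin{equation}\label{eq:tangent}
|\ip{\nabla f(X_{t+1})}H|\le(h+\sqrt{r_0}\,\delta^3)\|H\|.
\end{equation}
Assume first that $h\le\delta^2$. Then (\ref{eq:tangent}) gives $\partial_\eta f=\eta+\ell v=O(\delta^2)$. We also have $|\ell|\le\delta$, $v=\bar o+ue+O(\delta)$ and $\partial_uv=e+O(\delta)$. Substituting $\eta=-\ell(\bar o+ue)+O(\delta^2)$ in the definition of $\ell$ gives $\ell=\delta u/(1+q+u^2)+O(\delta^2)$. Therefore
\[
\partial_uf=\ell\,\ip{\delta e+\eta}{\partial_uv}=\ell(\delta-\ell u)+O(\delta^3)=\frac{u(1+q)}{(1+q+u^2)^2}\,\delta^2+O(\delta^3).
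\]
The coefficient of $\delta^2$ is at least $\frac{1+q}{2(q+13/4)^2}\ge\frac1{20q}\ge\frac4{5n}$. By (\ref{eq:size}), $\|\partial_uX\|\le12n^22^J+O(\delta)$. So (\ref{eq:tangent}) gives $h\ge\delta^2/(20n^32^J)$ for small $\delta$. This also holds if $h>\delta^2$. In both cases,
\begin{equation}\label{eq:short}
a_t\ge\frac{\delta^2}{40n^32^J}.
\end{equation}

\emph{Step 7: there are many steps.} Let $T_1$ be the first $t$ with $u(X_t)\le3/4$. The entry $u$ changes by at most $\delta$ per step, so (\ref{eq:short}) holds for all $t<T_1$. By (\ref{eq:energy}), $T_1$ is finite. Since $2\cos(3\pi/8)>3/4$, by time $T_1$ the entry $u$ has passed, in order, within $\delta$ of each point
\[
2\cos(\nu\pi/2^J),\qquad\nu=2^{J-2},\dots,3\cdot2^{J-3}.
\]
At these times the entry $u_q$ of $X_t$ is within $1/2+O(\delta)\le1$ of $2(-1)^\nu$. Hence $\sum_{t<T_1}a_t\ge2\cdot2^{J-3}$. The Cauchy--Schwarz inequality and (\ref{eq:energy}) give $T_1\ge4^{J-2}/\delta^2$.

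Given a sufficiently large $T$, choose $\delta^2=4^{J-2}/T$. Then $T\le T_1$, and (\ref{eq:short}) gives $\min_{t<T}a_t\ge2^J/(640n^3T)$. \qed

\section{Proof of Proposition~\ref{prop:smooth}}\label{app:smooth}
Put $x=w_2-w_1$ and $f_0(X)=\frac12\|X-w_2I\|^2$. For a unit vector $u$ and $X=xuu^\top$, thresholding the matrix $(1-\mu)X+\mu w_2I$ returns $X$. For $s\ge1/2$, let $C(s)=xuu^\top$ with the unit vector $u$ proportional to $(1,1/s,\sin s,0,\dots,0)$. All derivatives of $C$ are bounded. For small $\delta>0$, define
\[
G(s)=\frac{1-\mu}\mu\big(C(s)-C(s+\delta e^{-s})\big),\qquad v(s)=-\int_s^\infty\ip G{C'}.
\]
These functions and each of their derivatives are $O(\delta e^{-s})$.

Choose a smooth cutoff $\theta$ with compact support in $\{X_{11}>x/4,\ X_{12}<2X_{11}\}$ that equals $1$ near the closure of $C([1,\infty))$. On the part of this region where $X_{12}>0$, put $s=X_{11}/X_{12}$ and
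\[
\Phi(X)=\theta(X)\big(v(s)+\ip{G(s)}{X-C(s)}\big).
\]
Put $\Phi=0$ elsewhere. The derivatives of $s$ with respect to $X$ grow only polynomially in $s$. So $\Phi$ is $C^\infty$ and its Hessian is $O(\delta)$. For small $\delta$, the loss $f=f_0+\Phi$ is therefore strongly convex and has a $2$-Lipschitz gradient.

For $s\ge1$, the identity $v'=\ip G{C'}$ gives $\nabla\Phi(C(s))=G(s)$. Hence
\[
C(s)-\mu\nabla f(C(s))=(1-\mu)C(s+\delta e^{-s})+\mu w_2I.
\]
The run from $X_0=C(1)$ is thus $X_t=C(s_t)$, with $s_{t+1}=s_t+\delta e^{-s_t}$. The numbers $s_t$ tend to infinity with increments that tend to zero. So $\sin s_t$ has no limit, and the bounded sequence $X_t$ does not converge. \qed

\end{document}
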